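\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.65cm,right=2.65cm,top=3.2cm,bottom=3.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\osp}{\omega_{\mathrm{sp}}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title[An entropy formula for waves on surfaces]{An entropy formula for the growth and decay rates of waves on closed surfaces in the $L^p$ framework}
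\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the wave equation on a closed oriented smooth surface with a smooth, non-negative, time-independent damping, which may be zero. Solutions are measured in $L^p$ with the optimal loss of $|1/p-1/2|$ derivatives in the Besov scale. For an arbitrary smooth metric, we compute the best exponential rate valid for all $p$ simultaneously. The formula involves the spectrum and, for each ergodic measure of the geodesic flow, the entropy $h$, the Lyapunov exponent $\chi$, and the mean damping. In particular, the growth rate of the free wave group from $C^{\alpha+1/2}$ to $C^{\alpha}$ is exactly $\sup (h-\chi/2)^+$. In negative curvature, we show that the rate for $p=1$ and $p=\infty$ is the maximum of the spectral abscissa and a topological pressure. The key ingredient is a frozen Gaussian approximation whose error is controlled for all times by Yomdin's theory, with no hyperbolicity assumption.
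\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper deals with the long time behaviour of waves in the $L^p$-framework in two space dimensions. Throughout, $M$ is a closed, connected, oriented $C^\infty$ Riemannian surface with Gauss curvature $K$, and $a\in C^\infty(M)$ is non-negative. The case $a\equiv0$ is allowed. We consider
\be\label{Sys-W}
\left\{\begin{array}{cl}
Lu:=\partial_{tt}u-\Delta u+a\,\partial_tu=0 & \mbox{ in } \mR_+\times M,\\[6pt]
u(0,\cdot)=u_0,\quad \partial_tu(0,\cdot)=u_1 & \mbox{ in } M.
\end{array}\right.
\ee
For $p\neq2$, this problem is not well posed in $W^{1,p}\times L^p$. At a fixed time, solutions lose
$$
s_p=\Big|\frac1p-\frac12\Big|
$$
derivatives, and this loss is optimal \cite{Peral,SSS}. For $1\le p\le\infty$, let $\omega_p$ be the infimum of the real numbers $\omega$ for which there is a constant $C$ such that all solutions satisfy
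\be\label{def-rate}
\|\partial_tu(t)\|_{L^p}+\|\nabla u(t)\|_{L^p}\le Ce^{\omega t}\Big(\|u_1\|_{B^{s_p}_{p,1}}+\|\nabla u_0\|_{B^{s_p}_{p,1}}\Big),\quad t\ge0.
\ee
The same number is obtained with $B^{\alpha}_{p,q}$ on the left and $B^{\alpha+s_p}_{p,q}$ on the right, for any $\alpha$ and $q$ (Lemma \ref{lem-rates}). Thus $\omega_2$ is the usual rate in the energy space, and $\omega_\infty$ is the rate from the H\"older space $C^{\alpha+1/2}$ to $C^\alpha$.

\medskip
The case $p=2$ is classical. We have $\omega_2<0$ if and only if every geodesic meets $\{a>0\}$, which is the geometric control condition \cite{RT,BLR}. Let $\phi^t$ be the geodesic flow on the unit tangent bundle $SM$. The letter $\mu$ will denote an ergodic invariant probability measure of $\phi^t$, and we set $a(\mu)=\int a\,d\mu$. Lebeau \cite{Lebeau} proved that
\be\label{Lebeau}
\omega_2=\max\{\osp,Q\},\qquad Q:=-\frac12\min_\mu a(\mu),
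\ee
where $\osp$ is the spectral abscissa of the generator of \eqref{Sys-W} modulo constant solutions. (For $a\equiv0$, all three numbers vanish.)

For $p\ne2$, decay has been studied on an interval, where no derivative is lost. After the work of Kafnemer, Mebkhout, Jean, and Chitour \cite{KMJC}, Chitour and Nguyen \cite{CN} showed that a damping which is bounded below on some subinterval gives exponential decay for every $1<p<\infty$; see \cite{CKMM} for nonlinear dampings. They point to the loss of derivatives as the likely reason why so little is known in the $L^p$-framework. In higher dimensions, there is a precise theory for bounded times \cite{SSS,Smith,LRSY}, and there are long time estimates on symmetric spaces, where the kernel is explicit \cite{Ionescu}. We know of no published determination of $\omega_p$, $p\neq2$, for a general closed surface.

\medskip
Our goal is to find the counterpart of \eqref{Lebeau}. It involves two quantities which the energy does not see: the Kolmogorov--Sinai entropy $h(\mu)$, and the largest Lyapunov exponent $\chi(\mu)\ge0$. Set
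\be\label{def-P}
P=\sup_\mu\Big(h(\mu)-\frac12\chi(\mu)-\frac12a(\mu)\Big).
\ee
The main result requires no assumption on the geodesic flow.

\begin{theorem}\label{thm-main}
Let $M$ be a closed, connected, oriented $C^\infty$ Riemannian surface, and let $a\in C^\infty(M)$ be non-negative. Then
\be\label{main-1}
P\le\omega_1=\omega_\infty\le\max\{P,\omega_2\},
\ee
and, for $1<p<2$ with conjugate exponent $p'$,
\be\label{main-2}
\sup_\mu\Big(\frac{h(\mu)}p-\frac{\chi(\mu)}2-\frac{a(\mu)}2\Big)\le\omega_p=\omega_{p'}\le2s_p\,\omega_1+(1-2s_p)\,\omega_2 .
\ee
Consequently, the best rate valid for all $p$ is
\be\label{main-3}
\max_{1\le p\le\infty}\omega_p=\sup_{1<p<\infty}\omega_p=\max\Big\{\osp,\ \sup_\mu\Big[\Big(h(\mu)-\frac{\chi(\mu)}2\Big)^+-\frac{a(\mu)}2\Big]\Big\}.
\ee
\end{theorem}

In particular, $\omega_\infty=P$ whenever $P\ge\omega_2$. For free waves, we obtain the exact rate for every metric.

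\begin{corollary}\label{cor-free}
Let $M$ be as in Theorem \ref{thm-main} and $a\equiv0$. Then
$$
\omega_1=\omega_\infty=\sup_\mu\Big(h(\mu)-\frac12\chi(\mu)\Big)^+.
$$
\end{corollary}

When $\chi(\mu)>0$, the ratio $h(\mu)/\chi(\mu)$ is the dimension of $\mu$ along unstable curves \cite{LY}. So the H\"older norms of the wave group grow exponentially exactly when this dimension exceeds $1/2$ for some $\mu$. Unstable geodesics alone do not suffice. The same threshold decides whether the one dimensional picture of \cite{CN} survives.

\begin{corollary}\label{cor-GCC}
For $M$ as in Theorem \ref{thm-main}, the following are equivalent.
\begin{itemize}
\item[(i)] Every smooth $a\ge0$ satisfying the geometric control condition gives $\omega_p<0$ for all $1<p<\infty$.
\item[(ii)] $h(\mu)\le\chi(\mu)/2$ for every $\mu$.
\end{itemize}
Under (ii), and in particular if the topological entropy is zero, $\omega_p\le\omega_2$ for all smooth $a\geq 0$ and all $1\le p\le\infty$.
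\end{corollary}

For example, let $K\equiv-1$, and let $a$ be a constant with $a^2\le4\lambda_1$, where $\lambda_1$ is the first positive eigenvalue of $-\Delta$. Then $\omega_2=-a/2$, $\chi\equiv1$, and $\max h=1$. The two bounds in \eqref{main-2} coincide, and $\omega_p=s_p-a/2$ for all $p$. A constant damping $0<a<2s_p$ therefore leaves an exponential growth in $L^p$.

In negative curvature, we determine $\omega_\infty$ also when $P<\omega_2$.

\begin{theorem}\label{thm-neg}
In the setting of Theorem \ref{thm-main}, assume that $K<0$. Then
$$
\omega_1=\omega_\infty=\max\{\osp,P\}.
$$
\end{theorem}

In this case $P$ is a topological pressure. It appears in the work of Schenck \cite{Schenck}, which is the closest to ours. Following \cite{Ana,NZ}, he proved that $P<0$ implies exponential decay of the energy for regular data. That conclusion holds in fact for every $a\not\equiv0$, by Dyatlov, Jin, and Nonnenmacher \cite{DJN}. Theorem \ref{thm-neg} gives an estimate for which the pressure is the exact threshold. One can have $P<0$ without geometric control \cite{Schenck,Schenck2}. Then $\omega_2=0$, while $\omega_p<0$ for every $p\ne2$.

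\medskip
Here is the heuristic reason for \eqref{def-P}. A point source produces a front with length element $|J|\,ds$ and amplitude $|J|^{-1/2}e^{-\frac12\int a}$, where $J$ is a Jacobi field and $s$ is the initial angle. The rays which follow $\mu$ up to time $t$ fill an angle $e^{t(h-\chi)}$ and have $|J|\approx e^{t\chi}$. Their contribution to the $L^1$ norm is thus $e^{t(h-\chi/2-a(\mu)/2)}$.

The difficulty lies in the upper bound. Because derivatives are lost, \eqref{def-rate} cannot be iterated, and a high frequency analysis at a fixed time is not enough. Waves must be followed beyond the Ehrenfest time. This has been done for uniformly hyperbolic flows \cite{Ana,NZ,Schubert}. For a general metric, however, a front may fold and contract to scales where geometric optics fails.

We use a superposition of frozen Gaussians along the front, an ansatz which goes back to \cite{HK}; see also \cite{LSV}. The key observation is that its leading term suffices for all times, if the error is measured in a wave packet norm of the type introduced in \cite{SSS,Smith}. On a piece of the front with bounded distortion, there are two bounds for the error, one good for short pieces and one good for long pieces. Their geometric mean does not depend on the frequency. We sum it over the pieces by Yomdin's theory \cite{Yomdin} and a variational principle. The error is then decomposed into short fronts with averaged directions and reinserted in Duhamel's formula, which yields a contraction.

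Outside special cases, we do not find the individual value of $\omega_p$ for $p\notin\{1,2,\infty\}$. We also do not treat boundaries, higher dimensions, or time-dependent dampings.

The paper is organized as follows. Section \ref{sect-setting} contains the functional setting, and Section \ref{sect-lemmas} the lemmas on the geodesic flow. Approximate solutions are built in Section \ref{sect-approx}. Theorem \ref{thm-main} and its corollaries are proved in Section \ref{sect-general}, and Theorem \ref{thm-neg} in Section \ref{sect-neg}.

\section{The $L^p$-setting}\label{sect-setting}

\subsection{The rates}
We use standard facts on Besov spaces, see \cite{Triebel}. Set
$$
\cX^\alpha_{p,q}=(B^{\alpha+1}_{p,q}/\mC)\times B^\alpha_{p,q},\qquad
\|(u_0,u_1)\|_{\cW}=\|\nabla u_0\|_{W^{1,1}}+\|u_1\|_{W^{1,1}},
$$
so that $\cX^1_{2,2}\subset\cW\subset\cX^1_{1,\infty}$. Let $S(t)$ be the solution operator of \eqref{Sys-W}, with generator $\cA(u_0,u_1)=(u_1,\Delta u_0-au_1)$.

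\begin{lemma}\label{lem-rates}
Let $1\le p\le\infty$ and $\omega\in\mR$.
\begin{itemize}
\item[(i)] If $S(t):\cX^{\alpha+s_p}_{p,1}\to\cX^\alpha_{p,\infty}$ has norm $O(e^{\omega t})$ for one $\alpha\in\mR$, then so has $S(t):\cX^{\alpha+s_p}_{p,q}\to\cX^\alpha_{p,q}$ for all $\alpha\in\mR$ and $1\le q\le\infty$.
\item[(ii)] We have $\osp\le\omega_p=\omega_{p'}\le2s_p\omega_1+(1-2s_p)\omega_2$.
\item[(iii)] If $\|S(t)(0,f)\|_{\cW}\le Ce^{\omega t}\|f\|_{B^{3/2}_{1,1}}$ for all smooth $f$ and $t\ge0$, then $\omega_1\le\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $1+a-\Delta$ is elliptic and invertible, $1-\cA$ is an isomorphism from $\cX^{\alpha+1}_{p,q}$ onto $\cX^\alpha_{p,q}$. It commutes with $S(t)$. So the hypothesis of (i) holds for all indices in $\alpha+\mathbb Z$, and real interpolation gives (i).

The operator $\cA$, and hence $S(t)$, is symmetric for the bilinear form $\int(u_1v_1-\nabla u_0\cdot\nabla v_0)$. This form identifies $\cX^{-\alpha}_{p',\infty}$ with the dual of $\cX^\alpha_{p,1}$ for $p<\infty$. Thus $\omega_p=\omega_{p'}$. The eigenvectors of $\cA$ are smooth, so $\osp\le\omega_p$. Complex interpolation gives the last inequality in (ii).

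For (iii), we use
$$
(f,0)=\cA(0,f)+(0,af),\qquad \cA(f,0)=(0,\Delta f).
$$
By the first identity, $f\mapsto S(t)(f,0)$ has norm $O(e^{\omega t})$ from $B^{3/2}_{1,1}$ to $\cX^0_{1,\infty}$. By the second one and $(1-\cA)^2=1-(2-\cA)\cA$, the same holds from $B^{7/2}_{1,1}$ to $\cX^2_{1,\infty}$. Interpolating, we get the hypothesis of (i) with $p=\alpha=1$.
\end{proof}

\subsection{Two norms and their atoms}
Fix a finite atlas, a subordinate partition of unity $(\vartheta_j)$, and cut-off functions $\tilde\vartheta_j$ supported in the charts and equal to $1$ on $\operatorname{supp}\vartheta_j$. On $\mR^2$, we use the second dyadic decomposition $1=\varpi_0+\sum_{\lambda,\nu}\varpi_{\lambda,\nu}$ of \cite{SSS}. Here $\lambda\ge1$ is dyadic and $\nu$ runs through about $\sqrt\lambda$ equally spaced unit vectors. The rescaled functions $\varpi_{\lambda,\nu}(\lambda\Xi_1\nu+\sqrt\lambda\,\Xi_2\nu^\perp)$ form a bounded set in $C_c^\infty((0,\infty)\times\mR)$. With $\varpi_\lambda=\sum_\nu\varpi_{\lambda,\nu}$ the usual Littlewood--Paley multiplier, set
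\begin{align*}
\|f\|_B&=\sum_j\Big(\|\varpi_0(D)\vartheta_jf\|_{L^1}+\sum_\lambda\lambda^{3/2}\|\varpi_\lambda(D)\vartheta_jf\|_{L^1}\Big),\\
\|f\|_Y&=\sum_j\Big(\|\varpi_0(D)\vartheta_jf\|_{L^1}+\sum_{\lambda,\nu}\lambda^{5/4}\|\varpi_{\lambda,\nu}(D)\vartheta_jf\|_{L^1}\Big).
\end{align*}
Then $B=B^{3/2}_{1,1}$, and $B^{7/4}_{1,1}\subset E\subset L^2$ for $E\in\{B,Y\}$.

Choose $k_B$ and $k_Y$ with $\hat k_B\in C_c^\infty(\mR^2\setminus\{0\})$ and $\hat k_Y\in C_c^\infty((0,\infty)\times\mR)$ equal to $1$ on the supports of the rescaled multipliers. The \emph{atoms} of frequency $\lambda$ of $B$ and of $Y$ are the functions given in the $j$-th chart by
$$
\lambda^{1/2}\tilde\vartheta_j(x)\,k_B\big(\lambda(x-y)\big)\quad\mbox{and}\quad
\lambda^{1/4}\tilde\vartheta_j(x)\,k_Y\big(\lambda(x-y)\cdot\nu,\sqrt\lambda(x-y)\cdot\nu^\perp\big),
$$
respectively, where $y$ lies in a fixed small neighbourhood of $\operatorname{supp}\tilde\vartheta_j$.

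Each frequency piece of $\vartheta_jf$ is reproduced by convolution with the rescaled kernel. Hence every smooth $f$ is an integral, against a complex measure of total variation $\|f\|_E$, of atoms of $E$ and of elements of a fixed bounded subset of $C^\infty(M)$. The latter come from $\varpi_0$ and from the remaining points $y$. The integral converges in $L^2$.

\begin{lemma}\label{lem-renewal}
Let $E\in\{B,Y\}$ and $\omega\in\mR$. Assume that, for some $n$,
\be\label{smooth-data}
\|S(t)(0,f)\|_\cW\le Ce^{\omega t}\|f\|_{H^n},\quad t\ge0 .
\ee
Assume also that there are $\lambda_0$ and $C$ such that, for every atom $f$ of $E$ of frequency $\lambda\ge\lambda_0$, there is a smooth $U$ with $U(0)=0$, $\|(U,\partial_tU)(t)\|_\cW\le Ce^{\omega t}$, and
\be\label{contraction}
\|f-\partial_tU(0)\|_E+\int_0^\infty e^{-\omega t}\|LU(t)\|_E\,dt\le\frac12 .
\ee
Then $\|S(t)(0,f)\|_\cW\le C'e^{\omega t}\|f\|_E$ for all smooth $f$ and $t\ge0$.
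\end{lemma}

\begin{proof}
The norm of $\cW$ is the supremum of $|\Lambda|$ over a family of linear forms $\Lambda$ given by integration against smooth functions. Fix such a $\Lambda$ and $t_0>0$. Let $N$ be the best constant in
$$
|\Lambda S(t)(0,f)|\le Ne^{\omega t}\|f\|_E,\qquad f\in C^\infty(M),\ 0\le t\le t_0 .
$$
It is finite since $E\subset L^2$. Duhamel's formula reads
\be\label{Duhamel}
S(t)(0,f)=(U,\partial_tU)(t)+S(t)\big(0,f-\partial_tU(0)\big)-\int_0^tS(t-t')\big(0,LU(t')\big)\,dt'.
\ee
For an atom of frequency $\lambda\ge\lambda_0$, it gives $|\Lambda S(t)(0,f)|\le(C+N/2)e^{\omega t}$ for $t\le t_0$. The other functions in the atomic decomposition are bounded in $H^n$, and \eqref{smooth-data} applies to them. By superposition, $N\le C+N/2$ with $C$ independent of $\Lambda$ and $t_0$.
\end{proof}

\subsection{Wave packets}
A point $\rho=(y,e)\in SM$ defines normal coordinates $x=\exp_y(x_1e+x_2e^\perp)$. Fix a small $r_0>0$ and $\beta\in C_c^\infty(-1,1)$ equal to $1$ near $0$. For $\lambda\ge1$ and $\psi=\psi(\xi,\eta)$ in the Schwartz space $\cS=\cS(\mR^2)$, set
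$$
\Pi_\rho\psi(x)=\beta(|x|/r_0)\,\psi(\lambda x_1,\sqrt\lambda\,x_2).
$$
We write $f=O_\rho(\delta)$ if $f$ is supported in $\{|x|<r_0\}$ and $\delta^{-1}f(\xi/\lambda,\eta/\sqrt\lambda)$ stays in a bounded subset of $\cS$. Multiplication by a smooth function vanishing to order $k$ at $y$ turns $O_\rho(1)$ into $O_\rho(\lambda^{-k/2})$. In particular, terms where the cut-off is differentiated are negligible.

\begin{lemma}\label{lem-norms}
If $f=O_\rho(1)$, then $\|f\|_{W^{k,1}}\le C_k\lambda^{k-3/2}$, $\|f\|_B\le C$, and $\|f\|_Y\le C\lambda^{-1/4}$.
\end{lemma}

\begin{proof}
The first bound is a change of variables, and the second follows by interpolation. For the third, work in a chart, and let $v$ be the constant vector field equal to $e^\perp$ at $y$. Since $v-\partial_{x_2}$ vanishes at $y$, the operator $\lambda^{-1/2}v\cdot\nabla$ preserves the class $O_\rho(1)$. Hence
$$
\|q(D)\vartheta_jf\|_{L^1}\le C\lambda^{-3/2},\qquad q(\Xi):=1+\lambda^{-2}|\Xi|^2+\lambda^{-1}(\Xi\cdot v)^2 .
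$$
Let $r=\lambda'/\lambda$. On the support of $\varpi_{\lambda',\nu}$, the function $q$ is comparable to $q_{\lambda',\nu}=1+r^2+r\lambda'(\nu\cdot v)^2$. In the rescaled variables, it is a polynomial with coefficients $O(q_{\lambda',\nu})$. So the multiplier $\varpi_{\lambda',\nu}/q$ has norm $O(q_{\lambda',\nu}^{-1})$ on $L^1$. Finally,
$$
\sum_\nu q_{\lambda',\nu}^{-1}\le C\sum_{n\ge0}(1+r^2+rn^2)^{-1}\le C\min\{r^{-1/2},r^{-3/2}\}.
$$
Multiply by $\lambda^{-3/2}(r\lambda)^{5/4}$ and sum over the dyadic $\lambda'$. The term with $\varpi_0$ is $O(\lambda^{-3/2})$.
\end{proof}

Let $\sX$ and $\sH$ be the horizontal lifts of $e$ and $e^\perp$, and let $\sV$ generate the rotations of the fibres. These vector fields form an orthonormal frame of $SM$, and $\sX$ generates $\phi^t$. Below they act on $\rho$, with $x$ fixed.

\begin{lemma}\label{lem-der}
Let $\psi$ be in a bounded subset of $\cS$, and let $K=K(y)$. Then
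\begin{gather*}
\sX\Pi_\rho\psi=-\lambda\Pi_\rho\partial_\xi\psi+O_\rho(1),\\
\sH\Pi_\rho\psi=-\sqrt\lambda\,\Pi_\rho\partial_\eta\psi+O_\rho(1),\qquad
\sV\Pi_\rho\psi=\sqrt\lambda\,\Pi_\rho[\eta\partial_\xi\psi]+O_\rho(1),\\
(\sX^2-\Delta)\Pi_\rho\psi=-\lambda\Pi_\rho\big[\partial_\eta^2\psi+K\eta^2\partial_\xi^2\psi\big]+O_\rho(\lambda^{1/2}).
\end{gather*}
\end{lemma}

\begin{proof}
The vector $\exp_y^{-1}x$ is minus the gradient at $y$ of $\frac12d(x,\cdot)^2$. The Hessian of this function is $\delta_{ij}-\frac K3(|x|^2\delta_{ij}-x_ix_j)+O(|x|^3)$. Therefore
$$
\sX x_1=-1+\tfrac K3x_2^2+O(|x|^3),\qquad \sX x_2,\ \sH x_1,\ \sH x_2+1=O(|x|^2),\qquad \sX^2x_i=O(|x|).
$$
Also $\sV x_1=x_2$ and $\sV x_2=-x_1$. In normal coordinates,
$$
\Delta=\big(1+\tfrac K3x_2^2+O(|x|^3)\big)\partial_1^2+O(|x|^2)\partial_1\partial_2+\big(1+O(|x|^2)\big)\partial_2^2+O(|x|)\cdot\nabla .
$$
The chain rule gives the conclusion.
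\end{proof}

\section{Some useful lemmas on the geodesic flow}\label{sect-lemmas}

A curve $\sigma:[-1,1]\to SM$ is \emph{admissible} if $\sigma'=J_0\sH+J_1\sV$ with constants such that $0<\ell:=(J_0^2+J_1^2)^{1/2}\le1$. It is \emph{vertical} if $(J_0,J_1)=(0,1)$. Set $\rho(t,s)=\phi^t\sigma(s)$. Then
$$
\partial_s\rho=J\sH+\dot J\sV,\qquad \ddot J+KJ=0,
$$
where the dot denotes $\partial_t$. In particular, $d\phi^t$ preserves the plane spanned by $\sH,\sV$ and its area. Define
$$
z=\dot J-iJ\neq0,\qquad w=\exp\Big(-\frac12\int_0^ta(\rho(t',s))\,dt'\Big),\qquad m=\max\Big\{1,\max_{0\le t'\le t}|z(t',s)|\Big\}.
$$

Embed $SM$ isometrically in a Euclidean space. Given $r\ge3$, call a curve $\gamma:I\to SM$ \emph{regular} if
$$
0<\inf_I|\gamma'|\quad\mbox{and}\quad |I|^{k-1}\sup_I|\gamma^{(k)}|\le\inf_I|\gamma'|\ \mbox{ for } 2\le k\le r .
$$
This property is preserved by restriction and by affine changes of parameter. It implies that $\gamma'$ differs from its value at the midpoint by at most $\frac12\inf|\gamma'|$. Thus $\sup|\gamma'|\le2\inf|\gamma'|$, and each subarc is at most three times as long as its chord.

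The first lemma is a form of Yomdin's reparametrization lemma \cite{Yomdin} with distortion control, as in Burguet \cite{Burguet}. We include a proof.

\begin{lemma}\label{lem-Yomdin}
For every $\eps>0$, there exist $r\ge3$, $T\ge1/\eps$, and $\delta\in(0,1)$ with the following property. If $\gamma:I\to SM$ is regular and has length at most $\delta$, then $I$ can be cut into at most $e^{\eps T}$ intervals on each of which $\phi^T\circ\gamma$ is regular.
\end{lemma}

\begin{proof}
Let $\|d\phi^t\|\le e^{A|t|}$. Extend $\phi^T$ near $SM$ by means of the nearest point projection. Assume $I=[0,1]$, and set $l=\inf|\gamma'|\le\delta$ and $v=(\phi^T\circ\gamma)'/l$. For $k\le r$, we have $(\phi^T\circ\gamma)^{(k)}=d\phi^T\gamma^{(k)}+O_{r,T}(l^2)$. So, for $\delta$ small in terms of $r$ and $T$,
$$
|v|\ge e^{-AT},\qquad|v^{(k)}|\le3e^{AT}\quad(0\le k\le r-1).
$$
Cut $I$ into $\lceil(6e^{2AT})^{1/(r-1)}\rceil$ equal intervals, and regard $v$ on each of them as a function on $[0,1]$. By Taylor's formula, there is a polynomial $q$ of degree at most $r-2$ with $|(v-q)^{(k)}|\le\frac12e^{-AT}$ for $k\le r-1$. In particular, $\frac12|v|\le|q|\le\frac32|v|$.

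Unless $|q|$ is constant, cut again at the points where $|q|$ is an integer power of $2$. There are at most $C_r(1+T)$ of them. On each resulting interval $I'$, we have $\sup|q|\le3\inf|v|$. Markov's inequality gives $|I'|^k\sup|v^{(k)}|\le C_r\inf|v|$ for $1\le k\le r-1$. Cutting $I'$ into $\lceil C_r\rceil$ equal parts, we obtain regular curves. Their total number is at most $C'_r(1+T)e^{2AT/(r-1)}$. Choose $r$ large, and then $T$ large.
\end{proof}

The next lemma is the main dynamical ingredient. Its proof uses the idea, which underlies the neutral blocks of Buzzi, Crovisier, and Sarig \cite{BCS}, that a curve creates no entropy while it is short. We implement it by adding the length as a coordinate of the phase space.

\begin{lemma}\label{lem-partition}
Let $\omega'>\max\{P,Q\}$. There is $C$ such that, for every admissible $\sigma$ and every $t\ge0$, the interval $[-1,1]$ can be cut into finitely many intervals $I$ with
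\be\label{distortion}
m+\frac{|\partial_sz|}{|z|}+\frac{|\partial_sw|}{w}\le\frac C{|I|}\quad\mbox{ on }\{t\}\times I,
\ee
and
\be\label{sum}
\sum_I\sup_{\{t\}\times I}\big(m^{-1/2}w\big)\le Ce^{\omega't}.
\ee
If $K\le0$ and only vertical curves are considered, then $m=|z|$ and it suffices that $\omega'>P$.
\end{lemma}

\begin{proof}
Fix $\eps>0$ and take $r,T,\delta$ from Lemma \ref{lem-Yomdin}.

$\bullet$ Step 1: A tree of intervals. We define nested partitions $\mathcal I_n$ of $[-1,1]$ such that, for $I\in\mathcal I_n$, the arc $\rho(nT,\cdot)|_I$ is regular and has length at most $\delta$. Since $|\sigma^{(k)}|\le C_k\ell$, we can take $\mathcal I_0$ of bounded cardinality. To define the children of $I\in\mathcal I_n$, apply Lemma \ref{lem-Yomdin}, and cut each resulting arc longer than $\delta$ into arcs with lengths in $[\delta/2,\delta]$. The number of children is bounded. Moreover:
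\begin{itemize}
\item[(a)] at most $e^{\eps T}$ children have an arc shorter than $\delta/2$;
\item[(b)] at most $8e^{\eps T}$ children have an arc meeting a given set of diameter at most $\delta$.
\end{itemize}
Property (b) follows from the comparison of arcs and chords.

$\bullet$ Step 2: An extension of $\phi^T$. Let $\Omega$ be the compact space of triples $(\rho,v,l)$, where $v$ is a unit vector at $\rho$ in the span of $\sH,\sV$, and $l\in[0,1]$. With $\Psi=\log|d\phi^Tv|$, define a continuous map of $\Omega$ and a continuous function by
$$
\hat\phi(\rho,v,l)=\big(\phi^T\rho,\ e^{-\Psi}d\phi^Tv,\ \min\{1,le^\Psi\}\big),\qquad
\Phi=-\frac12\log^+(le^\Psi)-\frac12\int_0^Ta(\phi^t\rho)\,dt .
$$
Let $\hat x(s)=(\sigma(s),\sigma'(s)/\ell,\ell)$ and $m_n(s)=\max\{1,\max_{0\le k\le n}|z(kT,s)|\}$. By induction, the last coordinate of $\hat\phi^n\hat x(s)$ is $l_n=|z(nT,s)|/m_n$, and the Birkhoff sum $\Phi_n=\sum_{k<n}\Phi\circ\hat\phi^k$ satisfies
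$$
e^{\Phi_n(\hat x(s))}=m_n(s)^{-1/2}w(nT,s).
$$
Let $s\in I\in\mathcal I_n$. Considering the ancestors of $I$, we get $|I||z(kT,s)|\le2\delta$ for $k\le n$. Thus
\be\label{length}
|I|\,m_n(s)\le2,\qquad \operatorname{length}\rho(nT,I)\le2|I||z(nT,s)|\le4l_n(s).
\ee

$\bullet$ Step 3: A limit measure. Let $Z_n(\sigma)=\sum_{I\in\mathcal I_n}e^{\Phi_n(\hat x(s_I))}$, where $s_I$ maximizes the summand on the closed interval $I$. Set $\Gamma=\limsup_n\frac1n\log\sup_\sigma Z_n(\sigma)$. We follow Misiurewicz's proof of the variational principle \cite[Theorem 9.10]{Walters}. Take curves $\sigma_n$ which realize $\Gamma$ along a subsequence, and let
$$
\nu_n=Z_n(\sigma_n)^{-1}\sum_{I\in\mathcal I_n}e^{\Phi_n(\hat x(s_I))}\delta_{\hat x(s_I)}.
$$
Along a further subsequence, $\frac1n\sum_{k<n}\hat\phi^k_*\nu_n$ converges to an invariant measure $\nu$.

Choose $\delta'\in(0,\delta/8)$ and a finite partition $(C_i)$ of $SM$ into sets of diameter at most $\delta$. Let $\cR$ be the partition of $\Omega$ into the single set $\{l<\delta'\}$ and the sets $\{\rho\in C_i,\ l\ge\delta'\}$. We may arrange that all boundaries are $\nu$-null.

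Suppose that the ancestor of $I$ in $\mathcal I_{k-1}$ and the element of $\cR$ containing $\hat\phi^k\hat x(s_I)$ are given. By (a), (b), and \eqref{length}, there are at most $8e^{\eps T}$ choices for its ancestor in $\mathcal I_k$. So each element of $\cR^n=\bigvee_{k<n}\hat\phi^{-k}\cR$ contains $\hat x(s_I)$ for at most $C(8e^{\eps T})^n$ intervals $I$. Therefore
$$
\log Z_n(\sigma_n)\le H_{\nu_n}(\cR^n)+\int\Phi_n\,d\nu_n+n(\eps T+\log8)+C .
$$
As in the cited proof, $\limsup\frac1nH_{\nu_n}(\cR^n)\le h_\nu(\hat\phi,\cR)$. Hence
\be\label{Gamma}
\Gamma\le h_\nu(\hat\phi,\cR)+\int\Phi\,d\nu+\eps T+\log8 .
\ee

$\bullet$ Step 4: Ergodic components. The right-hand side of \eqref{Gamma} is an average over the ergodic components of $\nu$ \cite[Theorem 8.4]{Walters}. To bound it, we may thus assume that $\nu$ is ergodic. Let $\mu'$ be its projection to $SM$, and let $\mu=\frac1T\int_0^T\phi^t_*\mu'\,dt$. For $\phi^T$, the measure $\mu'$ has entropy $Th(\mu)$, and exponents $\pm T\chi(\mu)$ on the span of $\sH,\sV$. The set $\{l=0\}$ is invariant, so there are two cases.

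If $l=0$ almost everywhere, then $h_\nu(\hat\phi,\cR)=0$ and $\int\Phi\,d\nu=-Ta(\mu)/2\le TQ$.

If $l>0$ almost everywhere, we use $h_\nu(\hat\phi,\cR)\le Th(\mu)+\log2$ and the identity
$$
\log^+(le^\Psi)=\Psi+\log l-\log l\circ\hat\phi .
$$
By the ergodic theorem and recurrence, $\int\log^+(le^\Psi)\,d\nu=\int\Psi\,d\nu$. By Oseledets' theorem, this number is $\pm T\chi(\mu)$. It is non-negative, so it equals $T\chi(\mu)$. Thus $h_\nu(\hat\phi,\cR)+\int\Phi\,d\nu\le TP+\log2$.

Since $T\ge1/\eps$, we obtain $\Gamma/T\le\max\{P,Q\}+4\eps$. If $K\le0$ and the curves are vertical, then $|z|$ is non-decreasing in $t$ and starts from $1$. So $m=|z|$, all $l_n$ equal $1$, and the first case does not occur.

$\bullet$ Step 5: Conclusion. Take $\eps$ so small that $\Gamma/T<\omega'$, and let $nT\le t<(n+1)T$. At time $t$, the quantities $|z|$, $m$, $w$ are comparable to $|z(nT)|$, $m_n$, $w(nT)$. On $I\in\mathcal I_n$, regularity and \eqref{length} give
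$$
|\partial_sz(t)|\le C\big(|\partial_s^2\rho|+|\partial_s\rho|^2\big)(nT)\le C|z(t)|/|I|,\qquad|\partial_s\log w(t)|\le Ctm\le Ct/|I| .
$$
Cut each $I\in\mathcal I_n$ into $\lceil1+t\rceil$ equal parts. Then \eqref{distortion} holds, and the sum in \eqref{sum} is at most $C(1+t)Z_n(\sigma)\le Ce^{\omega't}$.
\end{proof}

The last lemma serves for the lower bound. It is a weighted version of arguments of Przytycki \cite{Prz} and Ma\~n\'e \cite{Mane}. For $\rho\in SM$, let $J(t,\rho)$ be the solution of the Jacobi equation along $\phi^t\rho$ with data $(0,1)$, and let $w(t,\rho)$ be the corresponding weight.

\begin{lemma}\label{lem-volume}
Let $1\le p<2$. Assume that $\int_{SM}|J(t,\rho)|^{1-p/2}w(t,\rho)^p\,d\rho\le Ce^{p\omega t}$ for all $t\ge0$, where $d\rho$ is the Liouville measure. Then $\omega\ge h(\mu)/p-\chi(\mu)/2-a(\mu)/2$ for every $\mu$.
\end{lemma}

\begin{proof}
Fix a small $t_1>0$. The solutions of the Jacobi equation with data $(0,1)$ at the times $0$ and $-t_1$ form a uniformly non-degenerate basis at time $0$. The values of a solution at $t$ and $t+t_1$ control its Cauchy data at $t$. So $\|d\phi^t_\rho\|$ is bounded by a constant times the sum of the four numbers $|J(t+t'+t'',\phi^{-t'}\rho)|$, $t',t''\in\{0,t_1\}$. As $d\rho$ is invariant,
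\be\label{vol-1}
\int_{SM}\|d\phi^t_\rho\|^{1-p/2}w(t,\rho)^p\,d\rho\le Ce^{p\omega t}.
\ee

Take an ergodic component of $\mu$ for $\phi^1$. It has entropy $h=h(\mu)$ and exponents $\chi,0,-\chi$, where $\chi=\chi(\mu)$. Let $\eps>0$ be small. We use Lyapunov charts \cite[Part I, Appendix]{LY}. For $\rho$ in a set $A$ of measure larger than $1/2$, the chart at $\phi^k\rho$ has radius $ce^{-\eps k}$ and distorts distances by a factor at most $Ce^{\eps k}$. In these charts, $\phi^1$ fixes the origin. If $\chi>0$, its differential is within $O(\eps)$ of a diagonal matrix with entries of modulus $e^\chi,1,e^{-\chi}$. If $\chi=0$, its differential has norm $1+O(\eps)$. We may also assume that $w(n,\rho)\ge ce^{-n(a(\mu)/2+\eps)}$ on $A$.

Let $n$ be large, and set $r_k=e^{-C_2\eps n+C_1\eps k}$ for $k\le n$, with $1\ll C_1\ll C_2$. Suppose that $\chi>0$. Foliate the cube of radius $r_0$ in the chart at $\rho$ by segments parallel to the first axis. A graph of slope at most $1$ over this axis, which crosses the cube of radius $r_k$, is stretched along the axis by the factor $e^{\chi+O(\eps)}$. Its image contains a graph of the same kind in the next cube. By induction and Fubini's theorem, we obtain a set of volume at least $e^{-n(\chi+C\eps)}$ on which $\|d\phi^n\|\ge e^{n(\chi-C\eps)}$, and whose orbits stay $e^{-\eps n}$-close to that of $\rho$ up to time $n$. If $\chi=0$, a ball of radius $r_0$ has these properties. On this set, $w(n,\cdot)$ is comparable to $w(n,\rho)$.

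By Katok's entropy formula \cite[Theorem 1.1]{Katok}, for some $\delta>0$ and all large $n$, the set $A$ contains at least $e^{n(h-\eps)}$ points which are $(n,\delta)$-separated. The sets attached to these points are disjoint. Hence \eqref{vol-1} gives $p\omega\ge h-\chi+(1-p/2)\chi-pa(\mu)/2-C\eps$. Let $\eps\to0$.
\end{proof}

\section{Approximate solutions for all times}\label{sect-approx}

A \emph{profile} is a function
$$
F(s,\zeta)=\int_0^\infty e^{i\tau\zeta}b(s,\tau)\,d\tau,\qquad b\in C_c^\infty\big((-1,1)\times(0,\infty)\big).
$$
We write $F'=\partial_\zeta F$. The class of profiles is stable under multiplication by $\zeta$ and under $\partial_\zeta$, and every profile is the derivative of a profile. Setting $\zeta=\xi+i\eta^2/2$, we regard $F(s,\cdot)$ as an element of $\cS$.

Let $\sigma$ be admissible. For $t\ge0$, set
$$
z^\pm(t,s)=z(\pm t,s),\quad w^\pm(t,s)=\exp\Big(-\frac12\int_0^ta(\rho(\pm t',s))\,dt'\Big),\quad c^\pm=\Big(\frac{\ell z^\pm}{z(0,s)}\Big)^{1/2}w^\pm,
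$$
where the square root is continuous and positive at $t=0$. The \emph{approximate solution} associated with $(\sigma,F,\lambda)$ is
$$
U=\frac12(U^--U^+),\qquad U^\pm(t)=\lambda^{-1/2}\int_{-1}^1c^\pm(t,s)\,\Pi_{\rho(\pm t,s)}F(s,\cdot)\,ds .
$$
By Lemma \ref{lem-der},
\be\label{initial}
U(0)=0,\qquad\partial_tU(0)=(\lambda\ell)^{1/2}\int_{-1}^1\big(\Pi_{\sigma(s)}F'+O_{\sigma(s)}(\lambda^{-1})\big)\,ds .
\ee

\begin{proposition}\label{pro-approx}
Let $\omega'>\max\{P,Q\}$. The following estimates are uniform in $\sigma$, in $\lambda\ge1$, and in $b$ in a bounded set.
\begin{itemize}
\item[(i)] For all $t\ge0$, we have $\|(U,\partial_tU)(t)\|_\cW+\|LU(t)\|_Y\le Ce^{\omega't}$.
\item[(ii)] If $K\le0$ and $\sigma$ is vertical, then (i) holds for every $\omega'>P$ with $B$ in place of $Y$.
\item[(iii)] If $\ell\le2R\lambda^{-1/2}$, $t\le T$, and $\lambda$ is large in terms of $R$ and $T$, then
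$$
\|LU(t)\|_Y\le C\sum_\pm w^\pm(t,0)\big(\sqrt\lambda\,|z^\pm(t,0)|\big)^{-3/2}+C_{R,T}\lambda^{-1/2},
$$
where $C$ is independent of $R$ and $T$.
\item[(iv)] If $\sigma$ is vertical and $t\le T$, then $\|LU(t)\|_Y+\|LU(t)\|_B\le C_T\lambda^{-1/2}$.
\end{itemize}
\end{proposition}

\begin{proof}
We treat $U^+$ and write $c=c^+$. The computation for $U^-$ is the same after reversing time. Lemma \ref{lem-partition} also applies to it, because the map $(y,e)\mapsto(y,-e)$ conjugates $\phi^{-t}$ to $\phi^t$ and preserves admissible and vertical curves.

$\bullet$ Step 1: The error. Set $\cD=z^{-1}(-J\partial_\eta+\dot J\eta\partial_\xi)$, and note that $|J/z|,|\dot J/z|\le1$. We have
$$
\cD F=\eta F',\qquad\cD^2F=\eta^2F''-\frac JzF',\qquad\partial_\eta^2F=iF'-\eta^2F''.
$$
Since $|\dot c|+|\ddot c|\le C|c|$, Lemma \ref{lem-der} gives
$$
L(c\,\Pi_\rho F)=-\lambda c\,\Pi_\rho\Big[\Big(\frac{2\dot c}c+a+i\Big)F'+(K-1)\eta^2F''\Big]+O_\rho(\lambda^{1/2}|c|),
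$$
with $a$ and $K$ evaluated at the base point of $\rho=\rho(t,s)$. By the Jacobi equation,
$$
\frac{2\dot c}c+a=\frac{\dot z}z=-i-(K-1)\frac Jz .
$$
So the bracket equals $(K-1)\cD^2F$. With $g=(1-K)c$, we obtain
\be\label{error}
LU^+=\lambda^{1/2}\int_{-1}^1g\,\Pi_\rho\cD[\eta F']\,ds+\int_{-1}^1O_\rho(|c|)\,ds .
\ee
For a smooth family $\psi(s)$ bounded in $\cS$, Lemma \ref{lem-der} also gives
$\partial_s\Pi_\rho\psi=\sqrt\lambda\,z\,\Pi_\rho\cD\psi+\Pi_\rho\partial_s\psi+O_\rho(|z|)$.
Hence, for any interval $I$ and any smooth function $g(s)$,
\be\label{IBP}
\lambda^{1/2}\int_Ig\,\Pi_\rho\cD\psi\,ds=\Big[\frac gz\Pi_\rho\psi\Big]_{\partial I}-\int_I\Pi_\rho\partial_s\Big(\frac gz\psi\Big)ds+\int_IO_\rho(|g|)\,ds .
\ee
The remainders in \eqref{error} and \eqref{IBP} are uniform in $t$.

$\bullet$ Step 2: Proof of (i) and (ii). Take the partition of Lemma \ref{lem-partition}. By \eqref{distortion}, $|z|$ and $w$ are comparable on $I$ to constants $z_I$ and $w_I$, and $|I|z_I\le C$. Using \eqref{sum} as well,
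\be\label{sum-2}
\int_{-1}^1|c|\,ds\le C\sum_I|I|z_I^{1/2}w_I\le C\sum_I|I|^{1/2}w_I\le Ce^{\omega't}.
\ee
By Lemma \ref{lem-norms}, this bounds $\|(U^+,\partial_tU^+)\|_\cW$. It also bounds the last term of \eqref{error} in $Y$ and in $B$.

Let $G_I$ be the contribution of $I$ to the first term of \eqref{error}. Lemma \ref{lem-norms} gives directly
$$
\|G_I\|_Y\le C\lambda^{1/4}|I|z_I^{1/2}w_I .
$$
On the other hand, \eqref{distortion} and $|\partial_sK|\le C|z|$ imply $|\partial_s(g/z)|\le Cz_I^{-1/2}w_I/|I|$. So \eqref{IBP} gives
$$
\|G_I\|_Y\le C\lambda^{-1/4}z_I^{-1/2}w_I,\qquad\|G_I\|_B\le Cz_I^{-1/2}w_I .
$$
The geometric mean of the two bounds in $Y$ is $C|I|^{1/2}w_I$, and (i) follows from \eqref{sum-2}. Under the assumptions of (ii), we have $m=|z|$, and we sum the bounds in $B$ by \eqref{sum}.

$\bullet$ Step 3: Proof of (iii). For $k=1,2$ and $t\le T$, the $k$-th derivatives in $s$ of $\log z$, $\log w$, and $K$ are $O_T(\ell^k)$. They are thus at most $1$ for large $\lambda$. Apply \eqref{IBP} on $[-1,1]$, where there is no boundary term. This gives
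\be\label{error-2}
LU^+=-\int_{-1}^1\Pi_\rho[\eta G']\,ds+\int_{-1}^1O_\rho(|c|)\,ds,\qquad G:=\partial_s(gF/z).
\ee
Since $\eta G'=\cD G$, we can apply \eqref{IBP} once more. With $z$ and $w$ evaluated at $(t,0)$, we find
$$
\|LU^+\|_Y\le Cw\big(\lambda^{-3/4}|z|^{-3/2}+\lambda^{-3/4}|z|^{-1/2}+\lambda^{-1/4}|z|^{1/2}\big).
$$
Here $|z|\le C_{R,T}\lambda^{-1/2}\le1$, and (iii) follows.

$\bullet$ Step 4: Proof of (iv). Constants may now depend on $T$. Call \emph{odd} a finite sum of terms $\eta^jG$, with $j$ odd and $G$ a profile. Let $\Theta=x_1+ix_2^2/2$. Up to the cut-off, the functions $L(c\,\Pi_\rho F)$ and $\lambda^{-1/2}\partial_s\Pi_\rho[\eta F']$ are finite sums of terms
$$
\lambda^kA(t,s,x)\,G(s,\lambda\Theta),
$$
where $k$ is an integer, $A$ is smooth and independent of $\lambda$, and $G$ is a profile. Write the Taylor polynomials of $A$ in the monomials $\Theta^nx_2^j=\lambda^{-n-j/2}\zeta^n\eta^j$. We see that the coefficients of the non-integer powers of $\lambda$ are odd. The remainders which led to \eqref{error-2} have orders $\lambda^{1/2}$ and $\lambda^{-1/2}$ in these two functions, so their leading terms are odd. Hence
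$$
LU^+=\int_{-1}^1\Pi_\rho\psi\,ds+\int_{-1}^1O_\rho(\lambda^{-1/2})\,ds,
$$
with $\psi$ odd and independent of $\lambda$. The identity
$$
\eta^jG'=\cD(\eta^{j-1}G)+(j-1)\frac Jz\eta^{j-2}G
$$
shows, by induction on $j$, that $\psi=\cD\tilde\psi$ for a smooth family $\tilde\psi(s)\in\cS$ with compact support in $s$. By \eqref{IBP}, $LU^+=\int O_\rho(\lambda^{-1/2})\,ds$. Lemma \ref{lem-norms} concludes the proof.
\end{proof}

Vertical curves produce point sources.

\begin{lemma}\label{lem-point}
Let $f$ be an atom of $B$ of frequency $\lambda$, or let $f=\lambda^{1/2}\beta(|x|/r_0)\psi(\lambda x)$ in normal coordinates at $y$, with $\hat\psi$ in a bounded subset of $C_c^\infty(\mR^2\setminus\{0\})$. Then there is a sum $U$ of four approximate solutions, with vertical curves and bounded profiles, such that
$$
\|f-\partial_tU(0)\|_Y+\|f-\partial_tU(0)\|_B\le C\lambda^{-1/2}.
$$
\end{lemma}

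\begin{proof}
Errors of the form $\lambda^{-1/2}\psi_1(\lambda x)$, with $\psi_1$ bounded in $\cS$, are $O(\lambda^{-3/4})$ in $B^{7/4}_{1,1}$ and can be ignored. After a Taylor expansion of the change of coordinates, an atom has the second form, up to such an error and to $O(\lambda^{-\infty})$ in $C^\infty$.

Let $e(s)=(\cos s,\sin s)$, and define $F$ by $b(s,\tau)=-i(2\pi)^{-2}\hat\psi(\tau e(s))$. Split $b$ by a partition of unity subordinate to four arcs of length $2$. Let $U$ be the sum of the approximate solutions associated with these arcs of $\sigma(s)=(y,e(s))$. With $X=\lambda x$,
$$
\int_0^{2\pi}\Pi_{\sigma(s)}F'\,ds=\frac{\beta(|x|/r_0)}{(2\pi)^2}\int_{\mR^2}e^{iX\cdot\Xi}e^{-q/\lambda}\hat\psi(\Xi)\,d\Xi,\qquad q=\frac{(X\cdot\Xi^\perp)^2}{2|\Xi|}.
$$
Write $e^{-q/\lambda}=1-\lambda^{-1}q\int_0^1e^{-rq/\lambda}dr$. For $|X|\le\lambda$, the derivatives of order $n$ in $\Xi$ of $e^{-rq/\lambda}$ are $O((1+|X|)^{n/2})$, whereas each integration by parts gains $|X|^{-1}$. Derivatives in $X$ cost a fixed power of $1+|X|$. So replacing $e^{-q/\lambda}$ by $1$ produces an error of the above form. We conclude by \eqref{initial} and Lemma \ref{lem-norms}.
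\end{proof}

\section{Exponential rates in the $L^p$-framework for an arbitrary metric}\label{sect-general}

We first prove the upper bound, then the lower bound, and finally Theorem \ref{thm-main} and its corollaries.

\subsection{The upper bound}

\begin{proposition}\label{pro-upper}
Let $\omega>\max\{P,\omega_2\}$. Then $\|S(t)(0,f)\|_\cW\le Ce^{\omega t}\|f\|_E$ for $E\in\{Y,B\}$, all smooth $f$, and all $t\ge0$.
\end{proposition}

\begin{proof}
By \eqref{Lebeau}, we can fix $\omega'$ with $\max\{P,Q\}<\omega'<\omega$. Since $\omega'>Q$, the uniform upper bound for Birkhoff averages of a continuous function gives $w^\pm\le Ce^{\omega't}$. By Lemma \ref{lem-rates}(i), \eqref{smooth-data} holds with $n=1$. We check the other assumption of Lemma \ref{lem-renewal} for $E=Y$. Let $f$ be an atom of $Y$.

$\bullet$ Step 1: The atom in normal coordinates. Let $\rho=(y,e)$, where $e$ is the normalized gradient at $y$ of the chart function $(x-y)\cdot\nu$. Then
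$$
(x-y)\cdot\nu=\alpha_1x_1+\alpha_2x_2^2+O(|x_1||x|+|x|^3),\qquad(x-y)\cdot\nu^\perp=\alpha_3x_2+O(|x_1|+|x|^2),
$$
where $\alpha_1>0$, $\alpha_2$, and $\alpha_3\ne0$ range over compact sets. Moreover, $|(x-y)\cdot\nu|+|x-y|^2$ is comparable to $|x_1|+|x|^2$. Hence, up to $O(\lambda^{-\infty})$ in $C^\infty$,
$$
f=\lambda^{1/4}\big(\Pi_\rho\psi+O_\rho(\lambda^{-1/2})\big),\qquad\psi=\tilde\vartheta_j(y)\,k_Y(\alpha_1\xi+\alpha_2\eta^2,\alpha_3\eta).
$$
The Fourier transform of $\psi$ in $\xi$ is supported in a fixed compact subset of $(0,\infty)$. For each $\kappa\in[0,1]$, Fourier inversion for $\psi(\xi-\kappa\eta^2/2,\eta)$ therefore gives
$$
\psi(\xi,\eta)=\iint e^{i\tau(\xi+\theta\eta+\kappa\eta^2/2)}A_\kappa(\tau,\theta)\,d\tau\,d\theta .
$$
Here $A_\kappa$ is bounded in $\cS$ and has the same compact support in $\tau$.

$\bullet$ Step 2: Decomposition into short fronts. Let $R\ge1$ and $\lambda\ge4R^2$. For $\kappa\in[0,1]$ and $|\theta|\le R$, let $U_{\kappa,\theta}$ be the approximate solution associated with
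\begin{gather*}
\sigma(s)=\exp\big(sR\lambda^{-1/2}(\sH+\kappa\sV)\big)\exp\big(\theta\lambda^{-1/2}\sV\big)\rho,\\
b(s,\tau)=\frac{\beta(s)\beta(\theta/R)}{i\tau}\Big(\frac{\tau(1+i\kappa)}{2\pi}\Big)^{1/2}A_\kappa(\tau,\theta).
\end{gather*}
The functions $(1+\theta^2)b$ lie in a bounded set which does not depend on $R$, and $\ell=R\lambda^{-1/2}(1+\kappa^2)^{1/2}$. Set
$$
U=R^{1/2}\int_0^1\int_{-R}^R(1+\kappa^2)^{-1/4}U_{\kappa,\theta}\,d\theta\,d\kappa .
$$

Let $\mathsf W=J_0\sH+J_1\sV$ and $\cD_0=-J_0\partial_\eta+J_1\eta\partial_\xi$, with $|J_0|,|J_1|\le R$. By Lemmas \ref{lem-norms} and \ref{lem-der}, for $\rho'\in SM$ and $\psi_1$ bounded in $\cS$, the derivative in $r\in[0,1]$ of $\Pi_{\exp(r\lambda^{-1/2}\mathsf W)\rho'}[e^{(1-r)\cD_0}\psi_1]$ is $O_R(\lambda^{-3/4})$ in $Y$. We use this for the two flows which define $\sigma$. Up to $O_R(\lambda^{-3/4})$ in $Y$, we get
$$
\Pi_{\sigma(s)}F'=\Pi_\rho\Big[F'\Big(s,\ \xi+\theta\eta+\frac\kappa2\eta^2+\frac{i-\kappa}2(\eta-Rs)^2\Big)\Big].
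$$
By \eqref{initial}, it follows that $\|\partial_tU(0)-\lambda^{1/4}\Pi_\rho\psi_R\|_Y\le C_R\lambda^{-1/2}$, where
\begin{gather*}
\psi_R=\int_0^1\iint e^{i\tau(\xi+\theta\eta+\kappa\eta^2/2)}\beta_{R,\kappa}(\tau,\eta)\,\beta(\theta/R)\,A_\kappa(\tau,\theta)\,d\tau\,d\theta\,d\kappa,\\
\beta_{R,\kappa}(\tau,\eta)=\Big(\frac{\tau(1+i\kappa)}{2\pi}\Big)^{1/2}\int_\mR e^{-\tau(1+i\kappa)s^2/2}\beta\Big(\frac{\eta-s}R\Big)ds .
\end{gather*}
The function $\beta_{R,\kappa}-1$ and all its derivatives are $O((1+|\eta|)/R)$. Thus $\psi_R-\psi=O(1/R)$ in $\cS$, and
\be\label{up-1}
\|f-\partial_tU(0)\|_Y\le CR^{-1}+C_R\lambda^{-1/2}.
\ee

$\bullet$ Step 3: Averaging over the directions. For the curve of $U_{\kappa,\theta}$, we have $\sqrt\lambda|z^\pm(t,0)|=R|N(1,\kappa)|$. Here $N\in SL_2(\mR)$ is the matrix of $d\phi^{\pm t}$ at $\sigma(0)$ in the frame $(\sH,\sV)$, and it does not depend on $\kappa$. The derivative in $\kappa$ of the argument of the vector $N(1,\kappa)$ is $|N(1,\kappa)|^{-2}$. So $\int_0^1|N(1,\kappa)|^{-2}d\kappa\le\pi$, and H\"older's inequality gives
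$$
\int_0^1\big(\sqrt\lambda\,|z^\pm(t,0)|\big)^{-3/2}d\kappa\le CR^{-3/2}.
$$
We use Proposition \ref{pro-approx}(iii) for $t\le T$ and Proposition \ref{pro-approx}(i) for $t\ge T$. For large $\lambda$, this yields
\be\label{up-2}
\int_0^\infty e^{-\omega t}\|LU(t)\|_Y\,dt\le CR^{-1}+CR^{1/2}e^{-(\omega-\omega')T}+C_{R,T}\lambda^{-1/2},
\ee
with $C$ independent of $R$ and $T$. Choose $R$, then $T$, then $\lambda_0$ large. Then \eqref{up-1} and \eqref{up-2} imply \eqref{contraction}. Also $\|(U,\partial_tU)(t)\|_\cW\le CR^{1/2}e^{\omega't}$. Lemma \ref{lem-renewal} gives the conclusion for $E=Y$.

$\bullet$ Step 4: The case $E=B$. Let $f$ be an atom of $B$, and take $U$ from Lemma \ref{lem-point}. By \eqref{Duhamel}, Proposition \ref{pro-approx}(i), and the case $E=Y$, we have $\|S(t)(0,f)\|_\cW\le Ce^{\omega t}$. The conclusion follows by superposition.
\end{proof}

\subsection{The lower bound}

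\begin{proposition}\label{pro-lower}
For $1\le p<2$ and every $\mu$, we have $\omega_p\ge h(\mu)/p-\chi(\mu)/2-a(\mu)/2$.
\end{proposition}

\begin{proof}
Let $\omega>\omega_p$, $y\in M$, and $t>0$. Let $\gamma_s$, $s\in\mR/2\pi\mathbb Z$, be the geodesic starting from $\sigma(s)=(y,e(s))$. Let $\Sigma$ be the set of $s$ such that $J(t,s)\neq0$ and $\gamma_{s'}(t)\ne\gamma_s(t)$ for all $s'\ne s$.

$\bullet$ Step 1: For almost every $(t,y)$, the set $\Sigma$ has full measure in $\{J(t,\cdot)\ne0\}$. The front $s\mapsto\gamma_s(t)$ has velocity $J\dot\gamma_s^\perp$. The image of $\{J=0\}$ has zero length, so its preimage in $\{J\neq0\}$ is a null set. The pairs $(s,s')$ giving a transversal double point are isolated, hence countable. At any other double point with $J\ne0$ on both branches, the two geodesics have opposite velocities, so $\gamma_s(2t)=y$. For fixed $(y,s)$, this holds only for a discrete set of $t$. Fubini's theorem proves the claim. We fix such a pair $(t,y)$.

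$\bullet$ Step 2: A point source. Fix a radial $\psi\ne0$ with $\hat\psi\in C_c^\infty(\mR^2\setminus\{0\})$. Take $f$ and $U$ as in Lemma \ref{lem-point}, so that $b=b(\tau)$. Let $u$ solve \eqref{Sys-W} with data $(0,f)$. By Lemma \ref{lem-rates}(i) and the equation,
\be\label{low-1}
\|\partial_{tt}u(t)\|_{L^p}\le Ce^{\omega t}\|f\|_{B^{1+s_p}_{p,1}}\le Ce^{\omega t}\lambda^{1-1/p},
\ee
with $C$ independent of $t,y,\lambda$. By \eqref{Duhamel}, Proposition \ref{pro-approx}(iv), and Proposition \ref{pro-upper}, the Cauchy data of $u-U$ at time $t$ tend to $0$ in $\cW$ as $\lambda\to\infty$. Since $LU(t)\to0$ in $L^1$,
\be\label{low-2}
\|\partial_{tt}(u-U)(t)\|_{L^1}\to0 .
\ee

$\bullet$ Step 3: The limit near the front. Let $s\in\Sigma$, $|\xi|\le1$, and $x=\gamma_s(t+\xi/\lambda)$. By Lemma \ref{lem-der},
$$
\lambda^{-1}\partial_{tt}U^+(t,x)=\lambda^{1/2}\int c^+(t,s')\,\Pi_{\rho(t,s')}F''(x)\,ds'+o(1).
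$$
By the proof of that lemma, the coordinates of $x$ at $\rho(t,s')$ satisfy $\partial_{s'}x_2=-J+O(|x|)$ and $\partial_{s'}x_1=\dot Jx_2+O(|x|^2)$. So, for $s'=s+r\lambda^{-1/2}$,
$$
\lambda(x_1+ix_2^2/2)\to\xi-Jzr^2/2,
$$
with $J$ and $z$ evaluated at $(t,s)$. Since $s\in\Sigma$, the distance from $\gamma_{s'}(t)$ to $\gamma_s(t)$ is at least a constant times $|s'-s|$. Dominated convergence in $r$ therefore applies. Computing the Gaussian integral, we get
$$
\lambda^{-1}\partial_{tt}U^+(t,x)\to\alpha_+|J|^{-1/2}w\,G(\xi),\qquad G(\xi):=\sqrt{2\pi}\int_0^\infty e^{i\tau\xi}\tau^{3/2}b(\tau)\,d\tau,
$$
where $\alpha_+=\alpha_+(s)$ has modulus $1$. For $U^-$, the contribution comes from $s'$ near $s+\pi$, and the limit is $\alpha_-|J|^{-1/2}w\,G(-\xi)$ with $|\alpha_-|=1$. The entire functions $G(\xi)$ and $G(-\xi)$ have disjoint spectra, so they are linearly independent on $[-1,1]$. Hence the $L^p(-1,1)$ norm of $\alpha_+G(\xi)-\alpha_-G(-\xi)$ is bounded below by a positive constant depending only on $\psi$.

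Let $\Sigma'\subset\Sigma$ be compact. For large $\lambda$, the map $(s,\xi)\mapsto x$ is injective on $\Sigma'\times[-1,1]$ and has Jacobian $\lambda^{-1}(|J|+o(1))$. By \eqref{low-2}, $\lambda^{-1}\partial_{tt}(u-U)$ tends to $0$ in $L^1(ds\,d\xi)$ on this set. Fatou's lemma and \eqref{low-1} give
$$
\int_{\Sigma'}|J|^{1-p/2}w^p\,ds\le C\liminf_{\lambda\to\infty}\lambda^{1-p}\|\partial_{tt}u(t)\|_{L^p}^p\le Ce^{p\omega t},
$$
with $C$ independent of $t,y,\Sigma'$. Exhaust $\Sigma$ and integrate in $y$. We obtain the hypothesis of Lemma \ref{lem-volume} for almost every $t$, and then for every $t$ by continuity. That lemma concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}
Proposition \ref{pro-upper} and Lemma \ref{lem-rates}(iii) give $\omega_1\le\max\{P,\omega_2\}$. Together with Proposition \ref{pro-lower} and Lemma \ref{lem-rates}(ii), this proves \eqref{main-1} and \eqref{main-2}. In particular, $\max_p\omega_p=\max\{P,\omega_2\}$. The entropies $h(\mu)$ are bounded, so the left-hand side of \eqref{main-2} tends to $P$ as $p\to1$. The supremum over $1<p<\infty$ therefore has the same value. By \eqref{Lebeau}, this value is $\max\{\osp,P,Q\}$, which is the right-hand side of \eqref{main-3}. \qed

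\subsection{Proof of Corollaries \ref{cor-free} and \ref{cor-GCC}}
If $a\equiv0$, then $\omega_2=\osp=0$. Thus $\omega_\infty\ge0$ by Lemma \ref{lem-rates}(ii), and \eqref{main-1} gives Corollary \ref{cor-free}.

Under condition (ii) of Corollary \ref{cor-GCC}, we have $P\le Q\le\omega_2$. Hence $\omega_p\le\omega_2$ for all $p$, and (i) follows. If (ii) fails, then $P>0$ for a small constant damping $a>0$. By \eqref{main-3}, $\omega_p>0$ for some $1<p<\infty$, so (i) fails. \qed

\section{Exponential rates in the $L^p$-framework in negative curvature}\label{sect-neg}

In this section, $K<0$. We use the following result of Schenck \cite[Theorem 3]{Schenck}, whose damping coefficient is our $a/2$. If $P<0$, then for every $\omega>\max\{\osp,P\}$,
\be\label{Schenck}
\|S(t)\|_{\cX^2_{2,2}\to\cX^0_{2,2}}\le Ce^{\omega t},\quad t\ge0 .
\ee
If $P\ge0$, the same estimate holds because the energy is non-increasing.

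\subsection{Proof of Theorem \ref{thm-neg}}
By \eqref{main-1} and Lemma \ref{lem-rates}(ii), $\omega_1=\omega_\infty\ge\max\{\osp,P\}$. Conversely, let $\omega>\max\{\osp,P\}$ and $P<\omega'<\omega$. We apply Lemma \ref{lem-renewal} with $E=B$. Conjugating \eqref{Schenck} by $1-\cA$, we obtain \eqref{smooth-data} with $n=3$.

Let $f$ be an atom of $B$ of frequency $\lambda$, and take $U$ from Lemma \ref{lem-point}. By Proposition \ref{pro-approx}(ii) and (iv), we have $\|(U,\partial_tU)(t)\|_\cW\le Ce^{\omega't}$ and, for every $T>0$,
$$
\|f-\partial_tU(0)\|_B+\int_0^\infty e^{-\omega t}\|LU(t)\|_B\,dt\le C_T\lambda^{-1/2}+Ce^{-(\omega-\omega')T}.
$$
Choosing $T$ and then $\lambda_0$ large gives \eqref{contraction}. Lemma \ref{lem-renewal} and Lemma \ref{lem-rates}(iii) yield $\omega_1\le\omega$. The proof is complete. \qed

\begin{thebibliography}{99}

\bibitem{Ana} N. Anantharaman, \emph{Entropy and the localization of eigenfunctions}, Ann. of Math. \textbf{168} (2008).

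\bibitem{BLR} C. Bardos, G. Lebeau, and J. Rauch, \emph{Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}, SIAM J. Control Optim. \textbf{30} (1992).

\bibitem{Burguet} D. Burguet, \emph{SRB measures for $C^\infty$ surface diffeomorphisms}, Invent. Math. \textbf{235} (2024).

\bibitem{BCS} J. Buzzi, S. Crovisier, and O. Sarig, \emph{Continuity properties of Lyapunov exponents for surface diffeomorphisms}, Invent. Math. \textbf{230} (2022).

\bibitem{CKMM} Y. Chitour, M. Kafnemer, P. Martinez, and B. Mebkhout, \emph{$L^p$ asymptotic stability of 1D damped wave equation with nonlinear distributed damping}, arXiv:2406.12085.

\bibitem{CN} Y. Chitour and H.-M. Nguyen, \emph{Exponential decay of solutions of damped wave equations in one dimensional space in the $L^p$ framework for various boundary conditions}, arXiv:2212.09164.

\bibitem{DJN} S. Dyatlov, L. Jin, and S. Nonnenmacher, \emph{Control of eigenfunctions on surfaces of variable curvature}, J. Amer. Math. Soc. \textbf{35} (2022).

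\bibitem{HK} M. F. Herman and E. Kluk, \emph{A semiclassical justification for the use of non-spreading wavepackets in dynamics calculations}, Chem. Phys. \textbf{91} (1984).

\bibitem{Ionescu} A. D. Ionescu, \emph{Fourier integral operators on noncompact symmetric spaces of real rank one}, J. Funct. Anal. \textbf{174} (2000).

\bibitem{KMJC} M. Kafnemer, B. Mebkhout, F. Jean, and Y. Chitour, \emph{$L^p$-asymptotic stability of 1D damped wave equations with localized and linear damping}, ESAIM Control Optim. Calc. Var. \textbf{28} (2022).

\bibitem{Katok} A. Katok, \emph{Lyapunov exponents, entropy and periodic orbits for diffeomorphisms}, Publ. Math. IH\'ES \textbf{51} (1980).

\bibitem{LSV} A. Laptev, Yu. Safarov, and D. Vassiliev, \emph{On global representation of Lagrangian distributions and solutions of hyperbolic equations}, Comm. Pure Appl. Math. \textbf{47} (1994).

\bibitem{Lebeau} G. Lebeau, \emph{\'Equation des ondes amorties}, Algebraic and geometric methods in mathematical physics, Kluwer, 1996.

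\bibitem{LY} F. Ledrappier and L.-S. Young, \emph{The metric entropy of diffeomorphisms, Parts I and II}, Ann. of Math. \textbf{122} (1985).

\bibitem{LRSY} N. Liu, J. Rozendaal, L. Song, and L. Yan, \emph{Local smoothing and Hardy spaces for Fourier integral operators on manifolds}, arXiv:2211.10521.

\bibitem{Mane} R. Ma\~n\'e, \emph{On the topological entropy of geodesic flows}, J. Differential Geom. \textbf{45} (1997).

\bibitem{NZ} S. Nonnenmacher and M. Zworski, \emph{Quantum decay rates in chaotic scattering}, Acta Math. \textbf{203} (2009).

\bibitem{Peral} J. C. Peral, \emph{$L^p$ estimates for the wave equation}, J. Funct. Anal. \textbf{36} (1980).

\bibitem{Prz} F. Przytycki, \emph{An upper estimation for topological entropy of diffeomorphisms}, Invent. Math. \textbf{59} (1980).

\bibitem{RT} J. Rauch and M. Taylor, \emph{Exponential decay of solutions to hyperbolic equations in bounded domains}, Indiana Univ. Math. J. \textbf{24} (1974).

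\bibitem{Schenck} E. Schenck, \emph{Energy decay for the damped wave equation under a pressure condition}, Comm. Math. Phys. \textbf{300} (2010); arXiv:0909.2093.

\bibitem{Schenck2} E. Schenck, \emph{Exponential stabilization without geometric control}, Math. Res. Lett. \textbf{18} (2011).

\bibitem{Schubert} R. Schubert, \emph{Semiclassical wave propagation for large times}, arXiv:0705.0134.

\bibitem{SSS} A. Seeger, C. D. Sogge, and E. M. Stein, \emph{Regularity properties of Fourier integral operators}, Ann. of Math. \textbf{134} (1991).

\bibitem{Smith} H. F. Smith, \emph{A Hardy space for Fourier integral operators}, J. Geom. Anal. \textbf{8} (1998).

\bibitem{Triebel} H. Triebel, \emph{Theory of function spaces II}, Birkh\"auser, 1992.

\bibitem{Walters} P. Walters, \emph{An introduction to ergodic theory}, Springer, 1982.

\bibitem{Yomdin} Y. Yomdin, \emph{Volume growth and entropy}, Israel J. Math. \textbf{57} (1987).

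\end{thebibliography}

\end{document}
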